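# Minimal Input Selection for Robust Control: Sharp Submodularity Bounds and the Trade-off Between Size and Stability Margin

Claude

*Autonomous unpublished manuscript*

*Abstract*— We consider the choice of few inputs for stabilizing an $n$-state linear system under unstructured additive uncertainty. Liu et al. approach this problem through a modal metric, but their lower bound on its submodularity ratio $\gamma_{\mathcal U,k}$ is zero whenever $k+|\mathcal U|\ge2$. For systems with distinct eigenvalues we prove the sharp bound $k/(1+(k-1)\kappa^2)$, where $\kappa$ is the eigenvector condition number. We then treat the robust problem itself, with no assumption on the spectrum. Suppose that the state matrix has norm at most one and that $k^*$ dedicated inputs achieve stability margin $\sigma\le1$. For each integer $q\ge1$, a greedy algorithm selects $O(q(n/\sigma^2)^{1/q})k^*$ inputs with margin at least $(\sigma/21)^{2q+2}/96$, in time polynomial in $n$, $q$ and $1/\sigma$. We also prove a matching lower bound, assuming that NP has no quasi-polynomial-time algorithms. For $\sigma=n^{-C}$ with a suitable constant $C$, and size ratios $\Gamma$ between $(\ln n)^{1+\epsilon}$ and $2^{(\log_2n)^{1-\epsilon}}$, the best margin that a deterministic polynomial-time algorithm can guarantee is $n^{-\Theta(\ln n/\ln\Gamma)}$.

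## I. INTRODUCTION

In a large network only a few nodes can be actuated, and the model used to choose them is never exact. The selected inputs should therefore support a controller that tolerates model error.

Liu et al. [1] formulated the search for the smallest such set as a problem with an $H_\infty$ constraint. They replaced the constraint by a metric $F$ that measures the distance from the undesired eigenvectors to the controllable subspace. Their main theorem bounds the submodularity ratio of $F$ by
$$\gamma_{\mathcal U,k}\ge\lambda_{\min}(\bar C,k+|\mathcal U|),\tag{1}$$
and their greedy guarantee scales with the reciprocal of such an eigenvalue.

Two difficulties remain. First, the right side of (1) is the least eigenvalue of a Gram matrix of $n(k+|\mathcal U|)$ vectors in $\mathbb R^n$, so it vanishes when $k+|\mathcal U|\ge2$. Second, a set with $F=0$ can have an arbitrarily small stability margin, so a guarantee for $F$ does not transfer to the robust problem. This paper addresses both difficulties.

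- For distinct eigenvalues, we replace (1) by a positive, sharp bound that does not depend on the input matrix (Theorem 1).
- For any spectrum, we construct a sequence of metrics that certify a stability margin. Relative to any sufficiently robust set, they satisfy the submodularity ratio inequality with constant one, up to a shift by one place in the sequence (Theorem 2).
- We give a greedy algorithm whose size bound refers to the optimum of the robust problem, at the price of a smaller margin (Theorem 3). It applies to dedicated inputs, and to arbitrary inputs if the input matrix is also uncertain. Its running time is polynomial in the dimensions and the inverse margin.
- Under a standard complexity assumption, we show that the loss of margin is optimal up to a constant in the exponent, over the range stated in the abstract (Theorem 4 and Corollary 2).

Section II discusses earlier work and Section III gives the model. Section IV develops the metrics and the algorithm, Section V proves the lower bound, and Section VI concludes.

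## II. RELATED WORK

For nominal controllability, greedy selection attains ratio $O(\log n)$, and this is optimal unless P = NP [4], [5]. Recent treatments include actuator failures [6]; see also the survey [7]. These results concern rank conditions and do not bound a stability margin.

Quantitative criteria have mostly been studied through the controllability Gramian. Its log-determinant is submodular [5], and regularized Gramians are used for control effort constraints in [8]. The submodularity ratio bound for the least eigenvalue in [9] is positive only if every single input makes the system controllable. Mixed-integer formulations for uncertain systems yield bounds computed instance by instance [10]. Minimal reachability is hard to approximate even with an error in the target state [11]. We know of no earlier worst-case trade-off between the number of inputs and the robust stability margin.

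We use several existing ideas. Theorem 1 refines, for groups of columns, the spectral arguments of Das and Kempe [2] and Elenberg et al. [3]. Lemmas 1 and 3 are finite-section versions of the Toeplitz corona principle [12]. Encoding label cover by cancellation of vectors goes back to Arora et al. [13]. The main new steps are the shifted inequality, the potential that exploits it, and the tree construction of Section V.

## III. SYSTEM MODEL AND STABILITY MARGINS

Let $\Omega=\{1,\dots,p\}$ index the candidate vectors $b_i\in\mathbb R^n$, and let $B_S$ have columns $b_i$, $i\in S$. The system is
$$\dot x=(A+\Delta)x+B_Su.$$
The inputs are *dedicated* if the $b_i$ are distinct coordinate vectors. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $S+i$ for $S\cup\{i\}$. Except in Section IV-A, time and inputs are scaled so that
$$\|A\|\le1,\qquad |b_i|\le1.\tag{2}$$

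Let $u=-K(s)x$ be a proper real-rational controller that internally stabilizes the nominal system. Output feedback is a special case. The stable transfer matrices $X=(sI-A+B_SK)^{-1}$ and $U=KX$ satisfy
$$(sI-A)X+B_SU=I.\tag{3}$$
Define
$$r(S)=\sup_K\|X\|_\infty^{-1},\qquad \rho(S)=\sup_K\left\|\begin{bmatrix}X\\U\end{bmatrix}\right\|_\infty^{-1},$$
with both equal to zero if no stabilizing controller exists. By the small gain theorem [14], $r(S)$ is the best margin against uncertainty in $A$. Likewise $\rho(S)\le r(S)$ is the best margin against uncertainty in $[A\ \ B_S]$.

*Definition 1:* Let $0<\sigma\le1$ and $\beta_S=\max\{1,\|B_S^+\|\}$, where $B_S^+$ is the pseudoinverse. The set $S$ is *$\sigma$-admissible* if
$$\rho(S)\ge\sigma\quad\text{or}\quad\min\{1,r(S)\}\ge\sigma\beta_S.$$
The least size of such a set is denoted $k^*(\sigma)$.

For dedicated inputs, admissibility means exactly $r(S)\ge\sigma$. In that case $k^*(\sigma)$ is at most the optimum of the exact robust problem [1, (13)–(14)] with additive uncertainty.

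*Definition 2 ([2]):* For a nonincreasing set function $F$, the ratio $\gamma_{\mathcal U,k}$ is the largest $\gamma\le1$ such that
$$\sum_{i\in S}\big(F(S_0)-F(S_0+i)\big)\ge\gamma\big(F(S_0)-F(S_0\cup S)\big)$$
whenever $S_0\subseteq\mathcal U$, $S\cap S_0=\emptyset$ and $|S|\le k$.

## IV. INPUT SELECTION FRAMEWORK

### A. Submodularity Ratio of the Modal Metric

Let $\mathcal R(S)\subseteq\mathbb C^n$ be the controllable subspace of $(A,B_S)$. The metric of [1] is
$$F(S)=\sum_v\operatorname{dist}^2(v,\mathcal R(S)).$$
The sum runs over the undesired eigenvectors, namely those whose eigenvalues have real part at least a given threshold.

*Theorem 1:* Suppose that $A$ has distinct eigenvalues and an eigenvector matrix $V$ with $\|V\|\|V^{-1}\|\le\kappa$. Then, for all input vectors, all $\mathcal U$ and all $k\ge1$,
$$\gamma_{\mathcal U,k}\ge\frac{k}{1+(k-1)\kappa^2}.\tag{4}$$
For each $k\ge2$ and $\kappa>1$, the right side is the infimum of $\gamma_{\emptyset,k}$ over these systems.

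*Proof:* Scale $V=[v_1\cdots v_n]$ so that $I\preceq V^*V\preceq\kappa^2I$. Let $\mathcal I(S)$ be the union of the supports of $V^{-1}b_i$, $i\in S$. Since the eigenvalues are distinct, the Vandermonde determinant gives $\mathcal R(S)=\operatorname{span}\{v_j:j\in\mathcal I(S)\}$.

Fix $S_0$ and $S$. Let the columns of $Y$ be the projections onto $\mathcal R(S_0)^\perp$ of the $v_j$ with $j\in\mathcal I(S)\setminus\mathcal I(S_0)$. For any $z$, $|Yz|$ is the minimum of $|Vz'|$ over extensions $z'$ of $z$ by coordinates in $\mathcal I(S_0)$. Hence $G=Y^*Y$ satisfies $I\preceq G\preceq\kappa^2I$.

Assign each column $j$ to one $i\in S$ with $j\in\mathcal I(\{i\})$, and let $G_0$ be the resulting block diagonal part of $G$. Let $D$ be diagonal, with a different $k$th root of unity on each block. Then
$$G_0=\frac1k\sum_{l=0}^{k-1}D^{-l}GD^l\preceq\frac{G+(k-1)\kappa^2I}{k}\preceq\frac{1+(k-1)\kappa^2}{k}\,G.$$
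For a target $v$ put $y=Y^*v$. Adding all of $S$ reduces its squared distance by $y^*G^{-1}y$. Adding $i$ alone reduces it by at least the squared projection of $v$ onto the columns assigned to $i$. These projections sum to $y^*G_0^{-1}y$. Inverting the matrix inequality and summing over $v$ proves (4).

For sharpness, fix $1<\kappa'<\kappa$. Choose $v_1,\dots,v_k\in\mathbb R^{k+1}$ orthogonal to $\mathbf e_{k+1}$, with Gram matrix $G=\kappa'^2I-(\kappa'^2-1)\mathbf 1\mathbf 1^\top/k$. Let $b_i=v_i$, and let $v_{k+1}=\mathbf e_{k+1}+\tau\sum_{i\le k}v_i$ be the only undesired eigenvector. For small $\tau>0$ the condition number of $V$ is below $\kappa$. With $S_0=\emptyset$ and $S=\Omega$ we have $y=\tau\mathbf1$, so the ratio is $1/G_{11}=k/(1+(k-1)\kappa'^2)$. Let $\kappa'\uparrow\kappa$. ∎

If some set of size $k$ has $F=0$, each greedy step therefore multiplies $F$ by at most $1-1/(k\kappa^2)$. Thus [1, Proposition 1] holds with $\kappa^2$ in place of its reciprocal eigenvalue.

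The assumption on the eigenvalues cannot simply be dropped. Let $\operatorname{span}\{\mathbf e_1,\mathbf e_2\}$ be an eigenspace, and let $\mathbf e_3+\tau\mathbf e_1$ be the only undesired eigenvector. The inputs $\mathbf e_2$ and $\mathbf e_2+\varepsilon\mathbf e_1$ give ratio $\varepsilon^2/(1+\varepsilon^2)$, which tends to zero while $A$ stays fixed.

Moreover, $F$ does not measure robustness. Take
$$A=\begin{bmatrix}0&\varepsilon\\0&-1/2\end{bmatrix},\qquad B=I.$$
Input 2 makes the system controllable, so $F(\{2\})=0$ for every threshold. Deleting the entry $\varepsilon$ destroys stabilizability from that input. Hence $r(\{2\})\le\varepsilon$, whereas $r(\{1\})\ge1/2$. We now construct metrics that avoid both problems.

### B. Input Selection Constraints

Fix $\sigma\in(0,1]$ and an integer $q\ge1$, and set
$$\theta=(\sigma/21)^2,\quad\delta=\theta^{q+2},\quad a=1+\frac\sigma{24},\quad T=1+\Big\lceil\frac{13}\sigma\ln\frac1\delta\Big\rceil.$$
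Let $E=I-A$ and $J=I+A$, and let $Z$ be the $T\times T$ lower shift matrix. Define
$$\mathcal P_a=I_T\otimes E-aZ\otimes J,\qquad W_i=I_T\otimes b_ib_i^\top,\qquad H(S)=\mathcal P_a\mathcal P_a^\top+\sum_{i\in S}W_i.$$
By (2), $0\preceq W_i\preceq I$ and $\|J\|\le2$. The substitution $s=(1-w)/(1+w)$ maps the unit disc onto the right half-plane, and
$$E-wJ=(1+w)(sI-A)=2I-(1+w)J.\tag{5}$$
The next three lemmas relate the least eigenvalue of $H(S)$ to the margin in both directions.

*Lemma 1:* If $S$ is $\sigma$-admissible, then $H(S)\succeq3\theta I$.

*Proof:* We first show that the least singular value of $[\mathcal P_1\ \ I_T\otimes B_S]$ is at least $\sigma/6$. By approaching $\sigma$ from below, we may assume that a controller attains the bound in Definition 1. Put
$$\hat X=\tfrac12(I+XJ),\qquad\hat U=\tfrac12(1+w)UJ.$$
These functions are analytic in the disc, and (3) and (5) give $(E-wJ)\hat X+B_S\hat U=I$.

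In the first case of Definition 1, the stacked function $(\hat X;\hat U)$ has norm at most $1/2+2/\sigma$. In the second case, $\beta_S\le1/\sigma$ and $\|\hat X\|_\infty\le3/(2\sigma\beta_S)$. We then replace $\hat U$ by
$$B_S^+B_S\hat U=B_S^+\big(I-(E-wJ)\hat X\big),$$
which preserves the identity. Since $\|E-wJ\|\le|1-w|+|1+w|\le3$, the new $\hat U$ has norm at most $11/(2\sigma)$. In both cases the stacked norm is at most $6/\sigma$.

Multiplication by $(\hat X;\hat U)$, truncated to the first $T$ Taylor coefficients, is a right inverse of $[\mathcal P_1\ \ I_T\otimes B_S]$ with norm at most $6/\sigma$. This proves the claim. Finally, $\|\mathcal P_a-\mathcal P_1\|\le\sigma/12$, so $H(S)\succeq(\sigma/12)^2I\succeq3\theta I$. ∎

*Lemma 2:* Suppose that from every $x_0$ some input to the nominal system achieves $\int_0^\infty(|x|^2+|u|^2)\,dt\le c|x_0|^2$. Then the stabilizing solution of
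$$A^\top P+PA-PB_SB_S^\top P+I=0$$
exists and has $\|P\|\le c$. The LQR gain $K=B_S^\top P$ gives $\|(X;U)\|_\infty\le2c$.

*Proof:* Finite cost implies stabilizability, and the optimal cost is $x_0^\top Px_0$ [14]. With $A_K=A-B_SK$ we have $A_K^\top P+PA_K=-I-K^\top K$. For imaginary $s$ and $x=X(s)d$, the equation $sx=A_Kx+d$ gives
$$|x|^2+|Kx|^2=2\operatorname{Re}(x^*Pd)\le2c|x||d|.$$
Hence $|(x,Kx)|\le2c|d|$. ∎

*Lemma 3:* If $H(S)\succeq\eta^2I$ with $4\sqrt\delta\le\eta\le1$, then the hypothesis of Lemma 2 holds with $c=16/\eta^2$.

*Proof:* The first block column of the pseudoinverse of $[\mathcal P_a\ \ I_T\otimes B_S]$ consists of real matrices $X_l,U_l$, $0\le l<T$, satisfying
$$EX_0+B_SU_0=I,\qquad EX_l-aJX_{l-1}+B_SU_l=0\quad(l\ge1).$$
They also satisfy $\sum_l(|X_lv|^2+|U_lv|^2)\le|v|^2/\eta^2$ for all $v$. Put $\hat X=\sum_lX_l(w/a)^l$ and $\hat U=\sum_lU_l(w/a)^l$. Then
$$(E-wJ)\hat X+B_S\hat U=I-w^TY,\qquad Y=a^{1-T}JX_{T-1}.$$
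Since $\ln a\ge\sigma/25$, the choice of $T$ gives $a^{1-T}\le\sqrt\delta$. Hence $\|Y\|\le1/2$. Define
$$\begin{bmatrix}\xi\\\zeta\end{bmatrix}=\begin{bmatrix}\hat X\\\hat U\end{bmatrix}\sum_{l\ge0}w^{lT}Y^lJx_0,$$
so that $(E-wJ)\xi+B_S\zeta=Jx_0$. Different values of $l$ contribute disjoint sets of powers of $w$. The root mean square of $(\xi,\zeta)$ on the unit circle is therefore at most $4|x_0|/(\sqrt3\,\eta)$.

The functions
$$\tilde x=\frac{x_0+(1+w)\xi}{1+s},\qquad\tilde u=-\frac{\zeta}{1+s}$$
are real-rational, stable and strictly proper in $s$. By (5), $(sI-A)\tilde x-B_S\tilde u=x_0$, so they are the Laplace transforms of a trajectory from $x_0$. On $s=\mathrm i\omega$, the measure $d\omega/(2\pi(1+\omega^2))$ corresponds to half the uniform probability measure on the circle. By Parseval's identity, the cost is at most
$$\frac12\Big(1+\frac8{\sqrt3\,\eta}\Big)^2|x_0|^2\le\frac{16}{\eta^2}|x_0|^2.$$
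∎

### C. A Shifted Submodularity Inequality

For $M\succ0$ let $D_t(M)=\sum_l\ln^+(t/\lambda_l(M))$, where $\ln^+=\max\{0,\ln\}$. Our metrics are
$$F_j(S)=D_{\theta^j}\big(\delta I+H(S)\big),\qquad j=1,2,\dots$$
They are nonnegative and nonincreasing in $S$. By Lemma 1 they vanish on admissible sets.

*Theorem 2:* Assume (2), and let $S^*$ be $\sigma$-admissible. For every $S\subseteq\Omega$ and $j\ge1$,
$$\sum_{i\in S^*\setminus S}\big(F_j(S)-F_j(S+i)\big)\ \ge\ F_{j+1}(S)=F_{j+1}(S)-F_{j+1}(S\cup S^*).\tag{6}$$

*Proof:* Let $t=\theta^j$ and $M=\delta I+H(S)$. Obtain $M'$ from $M$ by lowering every eigenvalue above $t$ to $t$, and put $Q=tM'^{-1}-I\succeq0$. Then $D_t(M)=\ln\det(tM'^{-1})$.

Let $0\preceq W\preceq I$. Using first $M'\preceq M$ and then $M'\preceq tI$,
$$\begin{aligned}D_t(M+W)&\le D_t(M'+W)\\&=\ln\det\big(t(M'+W)^{-1}\big)+\sum_l\ln^+\frac{\lambda_l(M'+W)}t\\&\le\ln\det\big(t(M'+W)^{-1}\big)+\ln\det(I+W/t).\end{aligned}$$
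Substituting $M'^{-1}=(I+Q)/t$ gives
$$\begin{aligned}D_t(M)-D_t(M+W)&\ge\ln\frac{\det(tI+W+W^{1/2}QW^{1/2})}{\det(tI+W)}\\&=\ln\det\big(I+Q^{1/2}W(tI+W)^{-1}Q^{1/2}\big)\\&\ge\ln\det\big(I+\tfrac12Q^{1/2}WQ^{1/2}\big).\end{aligned}$$
For positive semidefinite matrices, $\det(I+Y_1+Y_2)\le\det(I+Y_1)\det(I+Y_2)$. With $W_*=\sum_{i\in S^*\setminus S}W_i$, the left side of (6) is thus at least $\ln\det(I+\frac12Q^{1/2}W_*Q^{1/2})$.

Lemma 1 gives $W_*\succeq3\theta I-M$. The matrices $Q$ and $M$ commute, and $M\preceq\theta I$ on the range of $Q$. Hence $Q^{1/2}W_*Q^{1/2}\succeq2\theta Q$, and the left side of (6) is at least
$$\ln\det(I+\theta Q)=\sum_{\lambda_l(M)<t}\ln\Big(1-\theta+\frac{\theta t}{\lambda_l(M)}\Big).$$
Each argument of the logarithm is at least $\max\{1,\theta t/\lambda_l(M)\}$. The sum is therefore at least $D_{\theta t}(M)=F_{j+1}(S)$. ∎

### D. Selection Algorithm

Inequality (6) bounds progress in one metric by the value of the next. To use it, we combine the metrics with weights that change at each step. For a guess $k$ of the optimal size, let
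$$\Phi_m(S)=\sum_{j=0}^q\binom mjk^{-j}F_{j+1}(S).$$

**Algorithm 1**

1. For each $k=1,\dots,p$, start from $S=\emptyset$.
2. While $F_{q+1}(S)>1$ and $S\ne\Omega$, add an $i\notin S$ that minimizes $\Phi_{|S|}(S+i)$.
3. Return the smallest of the $p$ resulting sets, together with its LQR gain.

*Theorem 3:* Assume (2), and suppose that a $\sigma$-admissible set exists. Put
$$N=nT\ln(1/\delta)=O\big(nq^2\sigma^{-1}\ln^2(21/\sigma)\big).$$
Algorithm 1 runs in time polynomial in the input size, $q$ and $1/\sigma$, and returns a set $S$ with
$$|S|\le\big\lceil qN^{1/q}k^*(\sigma)\big\rceil,\qquad r(S)\ge\rho(S)\ge\frac1{96}\Big(\frac\sigma{21}\Big)^{2q+2}.$$
The LQR gain achieves this margin. In particular, $q=\lceil\ln(2n/\sigma)\rceil$ gives $|S|=O(\ln(2n/\sigma))\,k^*(\sigma)$.

*Proof:* By Lemma 1, $F_{q+1}(\Omega)=0$, so every run ends with $F_{q+1}(S)\le1$. Therefore
$$\lambda_{\min}(H(S))\ge\theta^{q+1}/e-\delta\ge\theta^{q+1}/3\ge16\delta.$$
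Lemmas 2 and 3, with $\eta^2=\theta^{q+1}/3$, give the margin.

If $k^*(\sigma)=0$, the algorithm returns the empty set. Otherwise consider the run with $k=k^*(\sigma)$, and let $S_m$ be its set after $m$ steps. Pascal's identity gives
$$\Phi_{m+1}=\Phi_m+\frac1k\Psi_m,\qquad\Psi_m=\sum_{j=0}^{q-1}\binom mjk^{-j}F_{j+2}.$$
Apply Theorem 2 to each term of $\Phi_m$, with $S^*$ an optimal set. The decreases of $\Phi_m$ due to the elements of $S^*\setminus S_m$ sum to at least $\Psi_m(S_m)$. There are at most $k$ such elements, so
$$\Phi_m(S_{m+1})\le\Phi_m(S_m)-\Psi_m(S_m)/k.$$
Since $\Psi_m$ is nonincreasing in its argument, $\Phi_{m+1}(S_{m+1})\le\Phi_m(S_m)$. By induction, $\Phi_m(S_m)\le F_1(\emptyset)\le N$. For $m\ge q$, keeping only the last term gives
$$F_{q+1}(S_m)\le Nk^q\Big/\binom mq\le N(qk/m)^q.$$
The run thus stops by step $\lceil qN^{1/q}k\rceil$.

The selection uses $O(p^3)$ eigenvalue computations on symmetric matrices of order $nT$, whose eigenvalues are at least $\delta$. Polynomially many bits of precision suffice. Indeed, $F_1(\emptyset)\le N-1$ absorbs an error $1/p$ in each minimization, and the margin estimate remains valid when $F_{q+1}\le1.05$. ∎

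The selected inputs also work with the observer-based controller used in [1].

*Corollary 1:* In the setting of Theorem 3, suppose that only $y=Cx$ is measured. Suppose also that some stabilizing output-feedback controller, using any of the inputs, achieves $\|X\|_\infty\le1/\sigma$. Then the selected set admits an observer-based controller with margin at least $\theta^{q+3}/7000$ against uncertainty in $A$.

*Proof:* We may take the rows of $C$ to be orthonormal. Transposing the given closed loop shows that the columns of $C^\top$ form a $\sigma$-admissible set for $A^\top$. Lemmas 1–3 give a dual Riccati solution with $\|P_o\|\le6/\theta$. For $L=P_oC^\top$, they also bound $X_L=(sI-A+LC)^{-1}$ by $\|X_L\|_\infty\le12/\theta$.

Use this observer with the LQR gain $K$, and let $X_K=(sI-A+B_SK)^{-1}$. A disturbance $d$ produces the estimation error $X_Ld$ and the estimate $X_KLCX_Ld$. The gain from $d$ to $x$ is therefore at most $(1+576\,\theta^{-q-2})\,12/\theta\le7000\,\theta^{-q-3}$. ∎

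## V. ANALYSIS OF THE LOSS OF MARGIN

We now show that the power of $\sigma$ in Theorem 3 must grow as the size ratio decreases.

*Theorem 4:* There are absolute constants $c,C>0$ with the following property. Let $\Gamma$ be a nondecreasing integer-valued function, computable in time polynomial in $n$. Suppose that, for some $\epsilon\in(0,1)$ and all large $n$,
$$\ln n\le\Gamma(n)\le2^{(\log_2n)^{1-\epsilon}}.$$
Consider systems with dedicated inputs, $\|A\|\le1$, and at least one $n^{-C}$-admissible set. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$, no deterministic polynomial-time algorithm always returns a set $S$ with
$$|S|\le\Gamma(n)\,k^*(n^{-C})\quad\text{and}\quad r(S)\ge n^{-c\ln n/\ln\Gamma(n)}.$$

We first describe a family of systems and a reduction, and then give the proof.

### A. Oscillator Networks

Let $G_1,G_2,\dots$ be finitely many matrices with $p$ columns and entries in $[0,1]$. Consider
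$$\dot y=-y+u,\qquad\dot x_\omega=\mathrm i\omega x_\omega+G_\omega y\quad(\omega=1,2,\dots),\tag{7}$$
where $y,u\in\mathbb R^p$ and $u$ is supported on $S$. Each complex coordinate represents two real states. We allow additional decoupled states $\dot x=-x$, and $n$ denotes the total real dimension.

The inputs are dedicated, and the state matrix has norm at most $2n$. Let $A$ be this matrix divided by $2n$. Rescaling time and gains shows that this divides $r(S)$ by $2n$. Below, $r(S)$ refers to $A$, and $G_{\omega,S}$ consists of the columns of $G_\omega$ indexed by $S$.

*Lemma 4:* There is an absolute constant $C$ such that the following hold.

(a) If every $G_{\omega,S}$ has a right inverse of norm at most $2n$, then $r(S)\ge n^{-C}$.

(b) For every $\omega$ and real $z\ne0$, we have $r(S)\le|z^\top G_{\omega,S}|/(2n|z|)$.

*Proof:* (a) Take an initial state of (7) with norm one and components $y^0,x^0_\omega$. Choose complex vectors $v_\omega$, supported on $S$ and of norm $O(n^2)$, such that
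$$2\pi G_\omega v_\omega=-x_\omega^0-G_\omega y^0/(1+\mathrm i\omega).$$
Let $\psi(t)=2\operatorname{Re}\sum_\omega v_\omega(e^{\mathrm i\omega t}-1)$ on $[0,2\pi]$, and let $\psi=0$ afterwards. The input $u=\dot\psi+\psi$ gives $y=y^0e^{-t}+\psi$. By orthogonality of the exponentials,
$$x_\omega^0+\int_0^\infty e^{-\mathrm i\omega t}G_\omega y(t)\,dt=0.$$
Hence $x_\omega(t)=-\int_t^\infty e^{\mathrm i\omega(t-\tau)}G_\omega y(\tau)\,d\tau$. All states and inputs are bounded by $n^{O(1)}e^{-t}$. Lemma 2, which does not use (2), gives the claim.

(b) Subtract $zz^\top G_{\omega,S}/|z|^2$ from $G_{\omega,S}$. This is a real perturbation of (7) with norm $|z^\top G_{\omega,S}|/|z|$. If $y(0)=0$, the unselected coordinates of $y$ remain zero. In the perturbed system $|z^\top x_\omega|$ is then constant under every input, so no controller stabilizes it. ∎

As a first application, let the $G_\omega$ be the incidence rows of a set cover instance. Covers have margin at least $n^{-C}$, and all other sets have margin zero. Set cover is NP-hard to approximate within some constant multiple of $\ln n$ [17]. As in [4], a logarithmic size ratio is therefore unavoidable unless P = NP, even if any positive margin is accepted.

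### B. Reduction from Label Cover

We use the following form of the PCP and parallel repetition theorems [15], [16]. There is an absolute integer $C_0$ with this property. From a 3-CNF formula of size $n_0$ and an integer $m\ge1$, one can construct in time $n_0^{O(m)}$:

- a regular bipartite graph $(\mathcal V,\mathcal E)$ with at most $n_0^{C_0m}$ edges;
- a map $\pi_e:[R]\to[R]$ for each edge, where $R=2^{C_0m}$.

A labeling $\ell:\mathcal V\to[R]$ satisfies $e=(v,v')$ if $\pi_e(\ell(v))=\ell(v')$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a fraction $2^{-m}$. (The usual biregular instance is made regular by duplicating vertices, and its alphabets are padded.)

Fix a depth $h\ge1$ and a power of two $d$ with $4hR^2\le d<8hR^2$. Identify $[d]$ with $\mathbb F_d$. The $d^2$ affine maps of $\mathbb F_d$, followed by truncation to $\log_2R$ bits, form a family $\mathcal H$ of maps $[d]\to[R]$. A random member has uniform, pairwise independent values.

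The inputs are the tuples
$$(j,\chi,v,\ell)\in\{0,\dots,h\}\times[d]^h\times\mathcal V\times[R].$$
Thus each pair $(j,\chi)$ carries a copy of the label cover instance. Put $k_0=(h+1)d^h|\mathcal V|$.

There is one block $\omega$ for each tuple $(e,\chi,g_1,\dots,g_h)\in\mathcal E\times[d]^h\times\mathcal H^h$. Its coordinates are the words $\alpha\in[d]^j$, $0\le j\le h$, viewed as a tree. For $\alpha$ of length $j$, let $\chi^\alpha$ be $\chi$ with its first $j$ letters replaced by $\alpha$. Set
$$f_{\alpha,\ell}=\sum_{\xi\in[d]:\ g_{j+1}(\xi)=\ell}\mathbf e_{\alpha\xi}\quad(j<h),\qquad f_{\alpha,\ell}=0\quad(j=h).$$
Writing $e=(v,v')$, define the columns of $G_\omega$ by
$$(j,\chi^\alpha,v,\ell)\mapsto n^{-1}\mathbf e_\alpha+f_{\alpha,\pi_e(\ell)},\qquad(j,\chi^\alpha,v',\ell)\mapsto f_{\alpha,\ell},\tag{8}$$
and let all other columns be zero. This is well defined because $(j,\chi^\alpha)$ determines $\alpha$.

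*Lemma 5:* If the formula is satisfiable, then $k^*(n^{-C})\le k_0$.

*Proof:* In every copy, select the labels of a satisfying labeling. For each word $\alpha$ in each block, the two selected columns in (8) differ by $n^{-1}\mathbf e_\alpha$. Different words use disjoint pairs of columns. Hence $G_{\omega,S}$ has a right inverse of norm $\sqrt2\,n$, and Lemma 4(a) applies. ∎

Given a set $S$, let $\mathcal L(j,\chi,v)$ be the list of labels $\ell$ with $(j,\chi,v,\ell)\in S$. For $e=(v,v')$, call $(j,\chi,e)$ *matched* if $\pi_e(\mathcal L(j,\chi,v))$ meets $\mathcal L(j,\chi,v')$.

Within a block, define *free* words recursively. All words of length $h$ are free. A word $\alpha$ of length $j<h$ is free if both of the following hold:

- $(j,\chi^\alpha,e)$ is not matched;
- for every $\ell\in[R]$, some free child $\alpha\xi$ has $g_{j+1}(\xi)=\ell$.

*Lemma 6:* If the root of some block is free, then $r(S)<n^{-h}$.

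*Proof:* We construct a vector $z$ supported on free words, starting with the value 1 at the root. Suppose that $z_\alpha\ne0$ and $\alpha$ has length $j<h$. For each $\ell\in\pi_e(\mathcal L(j,\chi^\alpha,v))$, choose one free child with $g_{j+1}(\xi)=\ell$ and set $z_{\alpha\xi}=-z_\alpha/n$. All remaining entries are zero.

Consider a selected column (8) with $j<h$. If $z_\alpha=0$, then $z$ vanishes on its support. If $z_\alpha\ne0$, a column of the first type has inner product $z_\alpha/n-z_\alpha/n=0$ with $z$. A column of the second type also has inner product zero, because the triple is not matched.

For $j=h$, each inner product has magnitude at most $n^{-h-1}$. Thus $|z^\top G_{\omega,S}|\le n^{-h}$. Since $|z|\ge1$, Lemma 4(b) applies. ∎

*Lemma 7:* Suppose that the formula is unsatisfiable, $|S|\le\Gamma k_0$, and $2^m\ge64(h+1)^3\Gamma^2$. Then some block has a free root.

*Proof:* Choose $(j,\chi,e)$ uniformly. By regularity, its two lists have expected total size at most $2\Gamma$. This size exceeds $8(h+1)\Gamma$ with probability at most $1/(4(h+1))$.

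In each copy, label every vertex by a random member of its list, or arbitrarily if the list is empty. A matched edge whose lists have total size at most $8(h+1)\Gamma$ is satisfied with probability at least $(4(h+1)\Gamma)^{-2}$. Such edges therefore form a fraction at most
$$16(h+1)^2\Gamma^22^{-m}\le\frac1{4(h+1)}.$$
Let $\phi_j$ be the fraction of matched triples at level $j$. The two estimates give $\sum_{j=0}^h\phi_j\le1/2$.

Now choose a block and a word $\alpha$ of length $j$ uniformly, and let $\nu_j$ be the probability that $\alpha$ is not free. Then $\nu_h=0$. For $j<h$, the triple $(j,\chi^\alpha,e)$ is matched with probability $\phi_j$.

Condition on everything except $g_{j+1}$. This fixes the set of free children of $\alpha$, since their status involves only the maps $g_{j+2},\dots,g_h$. Let $\mu$ be their number. If $\mu>0$, the number mapped to a given label has mean $\mu/R$ and variance at most $\mu/R$. By Chebyshev's inequality and a union bound, some label is missed with probability at most
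$$\min\{1,R^2/\mu\}\le1-\mu/d+R^2/d.$$
This inequality is immediate for $\mu\le R^2$, and otherwise reads $(\mu-R^2)(1/\mu-1/d)\ge0$. Its right side also bounds the probability when $\mu=0$.

The expectation of $1-\mu/d$ is $\nu_{j+1}$. Hence $\nu_j\le\phi_j+\nu_{j+1}+R^2/d$, and so
$$\nu_0\le1/2+hR^2/d\le3/4<1.$$
∎

*Proof of Theorem 4:* Given a sufficiently large formula, put $h=\lceil\log_2n_0\rceil$. The construction has $(h+1)d^h|\mathcal V|R$ inputs and $|\mathcal E|d^{3h}$ blocks, each with at most $2d^h$ complex coordinates. Whenever $2^m\ge h$, its dimension is therefore at most $n_m=2^{C_1hm}$, for an absolute integer $C_1\ge2$.

Let $m$ be the least positive integer with $2^m\ge\Gamma(n_m)^6$. The upper bound on $\Gamma$ shows that $m$ exists and is $h^{O(1/\epsilon)}$. Since $\Gamma(n_m)\ge\ln n_m\ge h$, we have $2^m\ge h^4\Gamma(n_m)^2$. For large $h$ this gives $m\ge2$, $2^m\ge h$, and the inequality required in Lemma 7. Pad the system to dimension $n=n_m$, which is quasi-polynomial in $n_0$.

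By minimality of $m$ and monotonicity of $\Gamma$, we have $2^{m-1}<\Gamma(n)^6$. Thus $m\le7\log_2\Gamma(n)$, and with $c=1/(7C_1)$,
$$h=\frac{\log_2n}{C_1m}\ge\frac{c\ln n}{\ln\Gamma(n)}.$$

Run the supposed algorithm up to its polynomial time bound. Accept if it returns a set of size at most $\Gamma(n)k_0$ for which no block has a free root. This can be checked in time polynomial in $n$. A satisfiable formula is accepted by Lemmas 5 and 6, and an unsatisfiable one is rejected by Lemma 7. This decides 3-SAT in quasi-polynomial time. ∎

*Corollary 2:* Under the assumptions of Theorem 4, including the complexity assumption, suppose also that $\Gamma(n)\ge(\ln n)^{1+\epsilon}$ for large $n$. Then the best margin that a deterministic polynomial-time algorithm can guarantee with $\Gamma(n)k^*(n^{-C})$ inputs is
$$n^{-\Theta(\ln n/\ln\Gamma(n))},$$
with constants depending only on $\epsilon$.

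*Proof:* Theorem 4 gives one direction. For the other, apply Theorem 3 with $\sigma=n^{-C}$ and
$$q=\Big\lceil(C+2)\Big(1+\frac1\epsilon\Big)\frac{\ln n}{\ln\Gamma}\Big\rceil.$$
For large $n$ we have $2q\le\ln n\le\Gamma^{1/(1+\epsilon)}$ and $N\le n^{C+2}$. Hence $N^{1/q}\le\Gamma^{\epsilon/(1+\epsilon)}$. The size ratio is at most $2qN^{1/q}\le\Gamma$, and the margin is $n^{-O(q)}$. ∎

## VI. CONCLUSIONS

We determined the worst-case submodularity ratio of the modal metric of [1] for systems with distinct eigenvalues. For arbitrary spectra, we introduced metrics whose greedy minimization bounds both the number of inputs and the stability margin. The algorithm does not preserve the benchmark margin. Under the assumptions of Corollary 2, its loss is optimal up to a constant in the exponent.

Three questions remain open here. At size ratio $O(\log n)$, our upper and lower bounds on that exponent differ by a factor of order $\log\log n$. The running time is polynomial in $1/\sigma$ rather than in $\log(1/\sigma)$. Finally, the margin guarantees cover unstructured additive uncertainty, and we have not extended them to structured uncertainty or delays.
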